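\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,array,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}

\title{Delta-method variances of averages with missing observations: A short proof of the truncation error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted average over the sites that happen to report is a ratio with a random denominator. Seshadri and Pal Majumder recently bounded the error made when its variance is replaced by that of a Taylor polynomial. We give a shorter proof of their theorem, with the same hypotheses and constants. Clearing the denominator turns the Taylor remainder into a finite expression that is valid on every reporting pattern, including the empty one, so no infinite series is needed. The same identity yields their large-network rates without separating typical from rare patterns and without a tail inequality. In particular, the error of the first-order approximation is of order $\rho^4$ for uniform weights and local dependence, where $\rho$ is the coefficient of variation of the denominator. The argument also covers unequal weights, for which the sum of the cubed weights takes the place of $\rho^4$.
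\end{abstract}

\section*{Keywords}
Ratio estimator; Delta method; Exact remainder; Missing completely at random; Self-normalized estimator

\section{Introduction}

An area average of rainfall or temperature is often computed from whichever stations report, with their weights rescaled to sum to one. The variance of this ratio is commonly approximated by the delta method \cite{Cochran1977,Seshadri2018}. Seshadri and Pal Majumder \cite{SPM} bounded the resulting error at every network size, even when the Taylor series diverges, and obtained rates for growing networks with uniform weights. Their proofs divide by the denominator. They therefore sum geometric tails on an event where it is near its mean, bound the Taylor polynomial separately elsewhere, and carry both cases through the later estimates.

Avoiding this division is an old idea. Hartley and Ross \cite{HartleyRoss1954} obtained the exact bias of a ratio by multiplying it by its denominator, and David and Sukhatme \cite{DavidSukhatme1974} justified the usual approximations to bias and mean squared error without a convergent series. For particle filters and self-normalized importance sampling, mean-square bounds come from writing the error with the bounded estimator itself as a coefficient \cite{CrisanDoucet2002,Agapiou2017}. Doukhan and Lang \cite{DoukhanLang2009}, extending Collomb \cite{Collomb1977}, use finite expansions of this kind to bound moments of randomly weighted sums. We borrow this device and apply it to the truncated variances of \cite{SPM}.

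Our setting is that of \cite{SPM}. Site $i\in\{1,\ldots,N\}$ has a random field value $r_i$, a reporting indicator $s_i\in\{0,1\}$, and a fixed weight $\beta_i>0$, with $\sum_i\beta_i=1$. The average is
\[
f:=\begin{cases}R/S,&S>0,\\ r_*,&S=0,\end{cases}
\qquad
R:=\sum_i\beta_is_ir_i,\qquad S:=\sum_i\beta_is_i .
\]
Throughout, $|r_i|\le\Lambda$, $|r_*|\le\Lambda$, and $\E S>0$. Reporting is called missing completely at random (MCAR) when the $s_i$ are i.i.d.\ Bernoulli$(\alpha)$ and independent of the field. We assume this only where it is stated.

The contributions are as follows:
\begin{enumerate}
\item The main theorem of \cite{SPM}, their Theorem~2.4, follows in a few lines from the identity $fS=R$ (Theorem~\ref{thm:main}).
\item Their rates, Corollary~2.5 and Proposition~2.6, follow from the same identity. The variance estimates involve no exceptional event and no moment above the fourth (Proposition~\ref{prop:rates} and Corollary~\ref{cor:uniform}).
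\item The argument does not need uniform weights, and it identifies the order of the error when they are unequal (Remark~\ref{rem:weights}).
\end{enumerate}

Some ingredients are shared with \cite{SPM}: the formula for a difference of variances, the separation of field and reporting fluctuations, and the observation that third moments govern the first-order error. That paper also writes the first-order remainder as a quotient on $\{S>0\}$, which is the case $n=1$ of Eq.~\eqref{eq:remA} below after division. None of its results is assumed here.

Section~\ref{sec:results} derives the remainder identities and states the results, and Section~\ref{sec:discussion} compares the two arguments. The proofs are completed in Appendices~\ref{app:tools}--\ref{app:rates}.

\section{Exact remainders, truncation error, and fixed-order accuracy}
\label{sec:results}

Let $m_R:=\E R$, $m_S:=\E S$, $U:=R-m_R$, and $V:=S-m_S$, and normalize by setting
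\[
m:=\frac{m_R}{m_S},\qquad u:=\frac{U}{m_S},\qquad x:=\frac{V}{m_S}.
\]
With $\lVert X\rVert_p:=(\E|X|^p)^{1/p}$, put $\rho_p:=\lVert x\rVert_p$ and $\rho:=\rho_2$. For $n\ge0$, the $(0,n)$ truncation of \cite{SPM} and its variance error are
\[
P_n:=u+m\sum_{k=0}^n(-x)^k,
\qquad
\Delta_n:=\Var(f)-\Var(P_n).
\]
In the notation of that paper, $n=n_2$ and $\Var(P_n)=\mu_2^{(0,n_2)}$.

\subsection{The ratio with its denominator cleared}
\label{sec:identity}

The equation $fS=R$ holds on every reporting pattern, since both sides vanish when $S=0$. In normalized form it reads
\begin{equation}
(1+x)f=m+u .
\label{eq:key}
\end{equation}
Write $e:=f-P_n$. Subtracting $(1+x)P_n$ from Eq.~\eqref{eq:key}, where the sum telescopes, gives
\begin{equation}
(1+x)\,e=m(-x)^{n+1}-xu .
\label{eq:remA}
\end{equation}
Substituting $m+u=f+xf$ into $P_n$ instead gives
\begin{equation}
e=-xf-m\sum_{k=1}^n(-x)^k .
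\label{eq:remB}
\end{equation}
Now $|R|\le\Lambda S$ implies $|f|,|m|\le\Lambda$, and $0\le S\le1$ implies $m_S\le1$ and $|x|\le1/m_S$. Hence Eq.~\eqref{eq:remB} yields, everywhere,
\begin{equation}
|e|\le K|x|,\qquad K:=(n+1)\Lambda\,m_S^{-n}.
\label{eq:pointwise}
\end{equation}

\subsection{Truncation error at every network size}

The following is the full statement of Theorem~2.4 of \cite{SPM}.

\begin{Theorem}[Truncation error bound]
\label{thm:main}
Fix $n\ge0$ and $\tau\in(0,1)$, and let
\[
G:=\{|x|\le\tau\},\qquad
\delta_G:=\lVert e\one_G\rVert_2,\qquad
C_\Lambda:=4\Lambda\lVert e\rVert_2+\lVert e\rVert_4^2 .
\]
Then
\begin{align}
|\Delta_n|&\le2\lVert f-\E f\rVert_2\,\delta_G+\delta_G^2+C_\Lambda\,\Prob(G^c)^{1/2},
\label{eq:main}\\
\delta_G^2&\le\frac{2}{m_S^2(1-\tau)^2}\left[\frac{\E[U^2V^2]}{m_S^2}+m_R^2\,\rho_{2(n+1)}^{\,2(n+1)}\right].
\label{eq:delta}
\end{align}
The coefficient $C_\Lambda$ has a finite bound depending only on $\Lambda$, $n$, and $m_S$. In particular, it is bounded uniformly in $N$ under MCAR with fixed $\alpha$. Finally, $\Prob(G^c)\le\rho^2/\tau^2$, and under MCAR
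\begin{equation}
\Prob(G^c)\le2\exp\left[-\frac{\tau^2m_S^2/2}{\Var(S)+\tfrac13\tau m_S\max_i\beta_i}\right].
\label{eq:tail}
\end{equation}
\end{Theorem}

Appendix~\ref{app:main} deduces the theorem from Eqs.~\eqref{eq:remA} and~\eqref{eq:pointwise}. Because these hold everywhere, the event $G$ can also be dropped. The same proof then gives
\begin{equation}
|\Delta_n|\le2\Lambda K\rho+K^2\rho^2
\label{eq:global}
\end{equation}
for any joint law of field and reporting. This already shows that the error vanishes whenever $\rho\to0$ with $\Lambda$, $n$, and $m_S$ fixed.

\subsection{Fixed-order accuracy for uniform and unequal weights}

Assume now MCAR with $0<\alpha<1$, and let $W_k:=\sum_i\beta_i^k$, so that $m_S=\alpha$ and $\rho^2=(1-\alpha)W_2/\alpha$. We write $A\lesssim B$ when $A\le CB$ with $C$ depending only on $\alpha$, $\Lambda$, and $n$. The dependence between sites enters through two averages of the complete field,
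\[
\bar r:=\sum_i\beta_ir_i,\qquad
\tilde r:=\frac1{W_2}\sum_i\beta_i^2r_i,\qquad\text{with}\quad
\nu^2:=\Var(\bar r).
\]

\begin{Proposition}[Error bounds for arbitrary weights]
\label{prop:rates}
Under MCAR, $|\Delta_n|\lesssim\rho^2$ for every $n\ge0$. For $n\ge1$,
\begin{equation}
\lVert f-P_n\rVert_2\lesssim\rho(\nu+\rho),
\qquad
|\Delta_n|\lesssim\rho^2\big\{\nu^2+|\Cov(\bar r,\tilde r)|\big\}+W_3 .
\label{eq:rates}
\end{equation}
\end{Proposition}

The proof is in Appendix~\ref{app:rates}. Specializing it recovers Corollary~2.5 and Proposition~2.6 of \cite{SPM}. Below, $\sigma_{ij}:=\Cov(r_i,r_j)$.

\begin{Corollary}[Uniform weights]
\label{cor:uniform}
Under MCAR with $\beta_i=1/N$, fix $\alpha$, $\Lambda$, $n$, and $\tau$, and let $N\to\infty$.

(i) For any spatial dependence, $\Delta_n=\bigO(\rho^2)=\bigO(N^{-1})$. The second term in the bracket of Eq.~\eqref{eq:delta} is $\bigO(\rho^{2(n+1)})$, and $C_\Lambda\Prob(G^c)^{1/2}=\bigO(\exp(-cN/2))$ for some $c=c(\alpha,\tau)>0$.

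(ii) If $\sum_{i\ne j}|\sigma_{ij}|=\bigO(N)$, then $\delta_G=\bigO(\rho^{\min(2,n+1)})$, and for every $n\ge1$,
\[
\Delta_n=\bigO(\rho^4)=\bigO(N^{-2}).
\]
\end{Corollary}

\noindent\textbf{Proof.} Part (i) consists of Proposition~\ref{prop:rates}, the moment bound~\eqref{eq:moments}, and Eq.~\eqref{eq:tail}, whose exponent is $-cN$ with $c=\tau^2\alpha/\{2(1-\alpha+\tau/3)\}$. In part (ii), $\tilde r=\bar r$, $W_3=N^{-2}$, and $\nu^2=N^{-2}\sum_{i,j}\sigma_{ij}=\bigO(N^{-1})$. Since $\delta_G\le\lVert e\rVert_2$, the claims follow from Eq.~\eqref{eq:rates} for $n\ge1$ and from Eq.~\eqref{eq:pointwise} for $n=0$. \hfill$\square$

\medskip
For $n\ge2$, the rate in (ii) improves the order $\rho^3$ proved in \cite{SPM}. That paper also observes, in its Remark~3.5, that $W_3$ should matter for unequal weights. The next remark makes this precise.

\begin{remark}[Unequal weights]
\label{rem:weights}
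Suppose $\sum_j|\sigma_{ij}|\le\Gamma$ for all $i$. The inequalities $2\beta_i\beta_j\le\beta_i^2+\beta_j^2$ and $3\beta_i^2\beta_j\le2\beta_i^3+\beta_j^3$ give $\nu^2\le\Gamma W_2$ and $W_2|\Cov(\bar r,\tilde r)|\le\Gamma W_3$. As $W_2^2\le W_3$, Eq.~\eqref{eq:rates} becomes
\[
|\Delta_n|\lesssim(1+\Gamma)W_3\qquad(n\ge1).
\]
Here $W_3$ cannot be replaced by $\rho^4$. For uncorrelated sites with a common mean and a common variance $\sigma^2>0$, Eqs.~\eqref{eq:Delta1} and~\eqref{eq:third} give
\[
\Delta_1=-\frac{2(1-\alpha)}{\alpha^2}\,\sigma^2W_3+\bigO(\rho^4).
\]
If $\beta_1=N^{-1/2}$ and the other weights are equal, then $W_2\sim2/N$ and $W_3\sim N^{-3/2}$, so the error has exact order $\rho^3$.
\end{remark}

\section{Discussion and conclusions}
\label{sec:discussion}

A small denominator cannot make a weighted average large, and Eq.~\eqref{eq:remB} builds this fact into the remainder. Table~\ref{tab:compare} lists the steps that this removes. Inequality~\eqref{eq:main} mentions $G$, so we still split one expectation over $G$ and its complement, and that step is a condensed form of the corresponding argument in \cite{SPM}. No bound on $\Delta_n$ after the theorem uses the split or Bernstein's inequality.

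\begin{table}[ht]
\centering
\small
\caption{The steps of the two arguments.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.18\linewidth} >{\raggedright\arraybackslash}p{0.42\linewidth} >{\raggedright\arraybackslash}p{0.29\linewidth}}
\hline
Step & Appendices C--E of \cite{SPM} & Present proof\\
\hline
Remainder & Two infinite series on $G$, each with a tail estimate & Finite identity~\eqref{eq:remA}\\
Variance error & Covariance and variance terms, each split over $G$ and $G^c$ & One variable, split once\\
Bound on $C_\Lambda$ & Separate bounds on $U$, $V$, $m_R$, and $P_n$ & $|e|\le K|x|$\\
Rate $\rho^4$ & Quotient remainder on $G$, exponential bounds on $G^c$, three third-moment formulas & Eq.~\eqref{eq:key} iterated, and one third moment\\
\hline
\end{tabular}
\end{table}

The limitations are mostly those of \cite{SPM}. The field must be bounded, the rates require independent reporting, and their constants are not uniform in $\alpha$. We have not treated truncations that retain higher products of numerator and denominator fluctuations.

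\appendix

\section{Tools used in the proofs}
\label{app:tools}

Besides the inequalities of H\"older, Minkowski, and Chebyshev, we use two standard facts. Theorem~\ref{thm:main} needs only the first.

\paragraph{Bernstein's inequality \cite[Chapter~2]{BLM2013}.}
If $X_1,\ldots,X_N$ are independent and centered, with $|X_i|\le M$, then for $t>0$,
\[
\Prob\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\left[-\frac{t^2/2}{\sum_i\E X_i^2+Mt/3}\right].
\]

\paragraph{Even moments.}
If the $X_i$ are independent and centered, with $|X_i|\le b\beta_i$, then
\begin{equation}
\E\Big(\sum_iX_i\Big)^{2k}\le C_k\,b^{2k}W_2^k ,
\label{eq:moments}
\end{equation}
where $C_k$ is the number of partitions of $\{1,\ldots,2k\}$. To see this, expand the power and group the index sequences by the partition that records which indices coincide. A partition with a singleton contributes zero. Any other contributes at most $b^{2k}\prod_BW_{|B|}\le b^{2k}W_2^k$, the product being over its blocks, because $W_j\le W_2^{j/2}$ for $j\ge2$.

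\section{Why the truncation error bound holds (Theorem~\ref{thm:main})}
\label{app:main}

\paragraph{The remainder.}
On $G$ we have $1+x\ge1-\tau$, so Eq.~\eqref{eq:remA} gives
\[
(1-\tau)^2e^2\one_G\le2x^2u^2+2m^2x^{2(n+1)} .
\]
Its expectation is Eq.~\eqref{eq:delta}. By Eq.~\eqref{eq:pointwise}, $|e|\le K/m_S$ everywhere, so $C_\Lambda\le4\Lambda K/m_S+K^2/m_S^2$.

\paragraph{The variance.}
Let $g:=f-\E f$ and $Z:=2|ge|+e^2$. Since $\Delta_n=2\E[ge]-\Var(e)$, we have $|\Delta_n|\le\E Z$, and by the Cauchy--Schwarz inequality
\[
\E Z=\E[Z\one_G]+\E[Z\one_{G^c}]
\le2\lVert g\rVert_2\,\delta_G+\delta_G^2+\lVert Z\rVert_2\,\Prob(G^c)^{1/2}.
\]
As $|g|\le2\Lambda$, we have $\lVert Z\rVert_2\le C_\Lambda$, which proves Eq.~\eqref{eq:main}.

\paragraph{The probability.}
The two bounds on $\Prob(G^c)$ are Chebyshev's inequality for $x$ and Bernstein's inequality with $X_i=\beta_i(s_i-\alpha)$, $M=\max_i\beta_i$, and $t=\tau m_S$. \hfill$\square$

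\medskip
For Eq.~\eqref{eq:global}, omit the split and use $\lVert g\rVert_2\le\Lambda$ and $\lVert e\rVert_2\le K\rho$.

\section{Why the rates need no exceptional event (Proposition~\ref{prop:rates})}
\label{app:rates}

Put $h:=f-m$ and $L:=u-mx$. Then $|h|\le2\Lambda$, $\E L=0$, and Eq.~\eqref{eq:key} becomes
\begin{equation}
h=L-xh .
\label{eq:iterate}
\end{equation}
Under MCAR, $m=\E\bar r$. With $\varepsilon_i:=s_i/\alpha-1$ and $y_i:=r_i-m$,
\[
x=\sum_i\beta_i\varepsilon_i,\qquad
L=\frac{R-mS}{\alpha}=\xi+\zeta,\qquad
\xi:=\bar r-m,\qquad
\zeta:=\sum_i\beta_i\varepsilon_iy_i .
\]
The variable $\xi$ is centered and independent of $x$. Since $|\varepsilon_i|\le1/\alpha$ and $|y_i|\le2\Lambda$, Eq.~\eqref{eq:moments}, applied conditionally on the field, gives $\lVert x\rVert_4,\lVert\zeta\rVert_4\lesssim\rho$. Setting $\eta:=\rho(\nu+\rho)$ and using Eq.~\eqref{eq:iterate}, we obtain
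\begin{equation}
\lVert xL\rVert_2\le\rho\nu+\lVert x\rVert_4\lVert\zeta\rVert_4\lesssim\eta,
\qquad
\lVert xh\rVert_2\le\lVert xL\rVert_2+2\Lambda\lVert x\rVert_4^2\lesssim\eta .
\label{eq:products}
\end{equation}

\paragraph{The first-order approximation.}
Here $P_1=m+L$. Two uses of Eq.~\eqref{eq:iterate}, followed by Eq.~\eqref{eq:products}, give
\begin{align}
\Delta_1&=-2\E[xhL]+\Var(xh)\nonumber\\
&=-2\E[xL^2]+2\E[(xh)(xL)]+\Var(xh)
=-2\E[xL^2]+\bigO(\eta^2).
\label{eq:Delta1}
\end{align}
Expand $xL^2=x\xi^2+2x\xi\zeta+x\zeta^2$ and average over the $\varepsilon_i$ first. The first term vanishes, and in the other two only products of the $\varepsilon_i$ at a single site survive. Therefore
\begin{equation}
\E[xL^2]=2\rho^2\,\Cov(\bar r,\tilde r)+\kappa_3\sum_i\beta_i^3\,\E y_i^2,
\qquad
\kappa_3:=\E\varepsilon_1^3=\frac{(1-\alpha)(1-2\alpha)}{\alpha^2}.
\label{eq:third}
\end{equation}
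The Cauchy--Schwarz inequality gives $W_2^2\le W_1W_3=W_3$, so $\rho^4\lesssim W_3$ and $\eta^2\lesssim\rho^2\nu^2+W_3$. This proves the bound on $\Delta_1$ in Eq.~\eqref{eq:rates}. The right side of that bound is $\lesssim\rho^2$, because $|\bar r|,|\tilde r|\le\Lambda$ and $W_3\le W_2$.

\paragraph{The other orders.}
Let $Q:=P_n-P_1$, a polynomial in $x$. Since $\E[\xi Q]=0$,
\[
f-P_n=-xh-Q,\qquad
\Delta_n=\Delta_1-2\E[\zeta Q]-\Var(Q).
\]
For $n=0$ we have $Q=mx$, so $|\Delta_0-\Delta_1|\lesssim\rho^2$. For $n\ge1$ we have $|Q|\lesssim x^2$, because $|x|\le1/\alpha$. Thus $\lVert Q\rVert_2\lesssim\rho^2$, and Eq.~\eqref{eq:products} gives $\lVert f-P_n\rVert_2\lesssim\eta$. Finally, for $n\ge2$ we have $|Q-mx^2|\lesssim|x|^3$, while
\[
\E[\zeta x^2]=\kappa_3\sum_i\beta_i^3\,\E y_i,
\qquad
\E|\zeta x^3|\le\lVert\zeta\rVert_4\lVert x\rVert_4^3\lesssim\rho^4 .
\]
Hence $|\Delta_n-\Delta_1|\lesssim W_3+\rho^4\lesssim W_3$, which completes the proof. \hfill$\square$

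\end{document}
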